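\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lem}[mydef]{Lemma}
\newtheorem{prop}[mydef]{Proposition}
\newtheorem{cor}[mydef]{Corollary}

\newcommand\N{\mathbb{N}}
\newcommand\B{\mathbb{B}}
\newcommand\E{\mathbb{E}}
\newcommand\M{\mathcal{M}}
\newcommand\ME{\mathcal{M}_{\mathrm{E}}}
\newcommand\MG{\mathcal{M}_{\mathrm{G}}}
\newcommand\SE{S_{\mathrm{E}}}
\newcommand\SG{S_{\mathrm{G}}}
\newcommand\Sf{S_{\text{Fast}}}
\newcommand\timesleq{\overset{\times}{\leq}}
\newcommand\timesgeq{\overset{\times}{\geq}}
\newcommand\timeseq{\overset{\times}{=}}

\title{Universal Prediction in Polynomial Time:\\ Almost Surely, but Not on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

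\begin{document}

\maketitle

\begin{abstract}
Can one predictor learn every polynomial-time stochastic source, and run in polynomial time on the data that the source produces? We show that it can, and find the limits of what it can guarantee. We construct a computable prior that equals Solomonoff's prior up to a constant factor, and is computed in polynomial time, along every sequence that is Martin-L\"of random for some polynomial-time measure. Hence the measures that are almost surely computable in polynomial time contain a universal element. The constant and the exponent depend on the sample. For sources that draw each bit from the history in randomised polynomial time, we prove without any complexity assumption that this is unavoidable. A predictor that takes polynomial time on average on fair coin flips suffers linear regret infinitely often on some such source. If it takes polynomial time there merely with positive probability, its expected regret per symbol obeys no computable rate of decay. Finally, the prior extends to sources with hidden state if and only if there are no infinitely-often one-way functions.
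\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Bits are drawn from an unknown measure $\mu$, and each must be predicted from those before it. Solomonoff's prior $M$ does this well for every computable $\mu$ \citep{solomonoff1978}, but cannot be computed. Speed priors try to keep much of this generality at an affordable cost.

\citet{filan2016} analysed two of them. The prior $\Sf$ of \citet{schmidhuber2002} learns deterministic polynomial-time sequences and can be approximated in polynomial time along them. Their own prior $S_{Kt}$ also learns stochastic polynomial-time sources, with expected regret $O(\sqrt{n\log n})$, but their algorithm for it takes doubly-exponential time. The mixture of \citet{vovk1989} is both stochastic and efficient, but needs a polynomial bound on the source's running time to be fixed in advance. This leaves open whether the aim of speed priors can be met at all: is there one predictor that learns every polynomial-time source, and runs in polynomial time on that source's output?

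Our first main result is that there is. In Section~\ref{sec:prior} we define a prior $S$ that mixes finitely many hypotheses, and admits a new one each time it can certify one more bit of regret against $M$. Section~\ref{sec:loss} shows that $S$ dominates every polynomial-time measure along every individual sequence. This gives a pathwise version of the loss bound of Filan et al., with a constant in place of their $\log n$. Section~\ref{sec:upper} shows that $S$ runs in polynomial time, and is within a constant factor of $M$, along every sequence that is random for a polynomial-time measure. The same holds almost surely under $S$ itself. So $S$ belongs to the class that it learns, which diagonalisation rules out for the polynomial-time measures and for the computable measures \citep{filan2016,hutter2006}.

Both the constant in the loss bound and the exponent in the running time depend on the sample. Our second main result, in Section~\ref{sec:lower}, is that neither dependence can be removed. It applies to arbitrary randomised predictors and restricts their running time only on fair coin flips. If the exponent is bounded there, then on some polynomial-time source the predictor's error rate returns to $1/2$ infinitely often, at times when the informed predictor has made only $O(\sqrt n)$ errors. If the time is polynomial with any positive probability, then the expected regret $o(n)$ achieved by $S$ cannot be improved by any computable unbounded factor. These bounds are unconditional for sources that \emph{sample} the next bit in polynomial time. For sources that \emph{compute} its probability deterministically, they assume $\mathrm{prBPP}=\mathrm{prP}$. Section~\ref{sec:hidden} treats sources with hidden state.

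The construction of $S$ draws on three known ideas. \citet{vitanyi2017} identify measures from an effective list by watching randomness deficiency; see also \citet{barmpalias2018}. Postponing expensive checks until the input is long enough is due in inductive inference to \citet{pitt1989}. Giving a new expert a share of the current weight is standard in online learning \citep{mourtada2017}. The lower bounds use the uniform hardness-versus-randomness method of \citet{iw2001} and \citet{tv2007}, with a case distinction like that of \citet{os2017}. The closest result is the unconditional pseudorandom generator of \citet{los2021}, which uses an advice bit and fools a fixed test at infinitely many lengths. We need a generator that works after every history, without advice or hidden state.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Setup and notation}

Let $\B=\{0,1\}$. We write $\epsilon$ for the empty string, $|x|$ for the length of $x$, and $x_{1:n}$ or $x_{<n+1}$ for its first $n$ bits. Logarithms are to base 2. For a probability measure $\mu$ on $\B^\infty$, $\mu(x)$ is the probability of the prefix $x$, and $\mu(y|x)$ is the conditional probability that $y$ follows it. The uniform measure is $\lambda$. We say that $f\timesleq g$ \emph{along} $x_{1:\infty}$ if $f(x_{1:n})\le Cg(x_{1:n})$ for all $n$, where $C$ may depend on the sequence. The relations $\timesgeq$ and $\timeseq$ are defined accordingly.

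We use two classical facts about absolute continuity. First, $\mu\ll\rho$ if and only if $\mu\timesleq\rho$ along $\mu$-almost every sequence. Second, if $\mu\ll\rho$ then $\rho$ \emph{merges} with $\mu$: the total variation distance between $\mu(\cdot|x_{1:n})$ and $\rho(\cdot|x_{1:n})$, as laws of the whole future, tends to zero $\mu$-almost surely \citep{blackwell1962}.

\subsection{$M$ and $S_{Kt}$}

Fix a universal monotone machine that simulates other machines with polynomial overhead. Write $p\to x$ if it has read exactly $p$ when it finishes printing $x$, and let $t(p,x)$ be the time this takes. Then
\[
 M(x)=\sum_{p\to x}2^{-|p|},\qquad S_{Kt}(x)=\sum_{p\to x}\frac{2^{-|p|}}{t(p,x)}.
\]
For every computable measure $\rho$ there is $c>0$ with $M\ge c\rho$ everywhere. Let $M_n(x)$ be the part of the sum for $M(x)$ with $|p|\le\log(n+1)$ and $t(p,x)\le n$. It increases to $M(x)$ and is computable in time polynomial in $n+|x|$.

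For any measure $\mu$, the ratio $M(x_{1:n})/\mu(x_{1:n})$ is a nonnegative $\mu$-supermartingale, so it is almost surely bounded. We call a sequence \emph{$\mu$-random} if $M\timesleq\mu$ along it. For computable $\mu$ this is Martin-L\"of randomness \citep[Sec.~4.5]{livitanyi}.

\subsection{Feasible measures}

\begin{mydef}
An \emph{evaluator} for $\mu$ is a deterministic machine that on input $x$ prints $\mu(1|x)$ as a fraction. A \emph{generator} for $\mu$ is a machine with fair coins that on input $x$ prints one bit, equal to 1 with probability $\mu(1|x)$. Both must always halt, and a generator's time is its worst case over the coins. The classes $\ME$ and $\MG$ consist of the measures with a polynomial-time evaluator and a polynomial-time generator, respectively.
\end{mydef}

A generator sees the whole history but keeps no private state between bits.

\begin{mydef}
A machine \emph{runs in polynomial time along} $x_{1:\infty}$ if, for some $d$, it takes at most $d(n+1)^d$ steps on $x_{1:n}$ for all $n\ge0$. A measure $\mu$ is \emph{feasible} if it has an evaluator that runs in polynomial time along $\mu$-almost every sequence. It is \emph{feasibly generated} if it has such a generator.
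\end{mydef}

Filan et al.\ consider measures $\mu$ that are \emph{estimable in polynomial time by a semimeasure}. This means that $\mu$ is everywhere within a constant factor of a nonnegative rational function $\nu$ that is computable in polynomial time and satisfies $\nu(\epsilon)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. Put $\bar\nu(b|x)=\nu(xb)/(\nu(x0)+\nu(x1))$, or $1/2$ where this is undefined. Then $\bar\nu\in\ME$, and $\bar\nu\ge\nu$ by induction. So each of their measures is absolutely continuous with respect to a member of $\ME$.

\section{The prior $S$}
\label{sec:prior}

\subsection{Definition}

Let $\M$ be $\ME$ or $\MG$. One construction serves for both. We call its result $S$, or $\SE$ and $\SG$ when the choice matters.

List all pairs of a machine and an integer $d$. Stop the machine after $d(|x|+1)^d$ steps, and use probability $1/2$ if it has given no valid answer. This gives an effective list $\mu_1,\mu_2,\dots$ of $\M$. Put $\eta_n=(n+2)^{-2}$ and
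\[
 \nu_j(b|x)=(1-\eta_{|x|})\,\mu_j(b|x)+\eta_{|x|}/2 .
\]
Since $\prod_{i\ge2}(1-i^{-2})=1/2$, we have $\nu_j\ge\mu_j/2$.

The numbers $\nu_j(b|x)$ are positive rationals and can be computed exactly, in the case of generators by trying all coin sequences. Fix a machine that on input $y$ prints $\nu_j(1|z)$ for all $j\le|y|$ and all proper prefixes $z$ of $y$. Call $y$ \emph{ready at time $n$} if this machine halts on $y$ within $n$ steps.

\begin{mydef}\label{def:S}
Each string $x$ is given a counter $k(x)$ and weights $W_1(x),\dots,W_{k(x)}(x)$, and $S(x)$ is the sum of these weights. Start with $k(\epsilon)=1$ and $W_1(\epsilon)=1$. Pass from $x$, of length $n$, to $xb$ in two steps.
\begin{enumerate}
\item \emph{Update.} Set $k(xb)=k(x)$ and $W_j(xb)=W_j(x)\nu_j(b|x)$.
\item \emph{Audit.} Check whether $M_n(y)>2^{k(x)}S(y)$ for some prefix $y$ of $x$ that is ready at time $n$. If so, \emph{admit} hypothesis $k=k(x)+1$: set $k(xb)=k$, and move a fraction $1/k^2$ of each weight to a new weight $W_k(xb)$.
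\end{enumerate}
\end{mydef}

The audit preserves the total weight. So $S$ is a computable measure, and $S(b|x)$ is a convex combination of the numbers $\nu_j(b|x)$ with $j\le k(x)$. In particular $S(b|x)\ge\eta_{|x|}/2$.

\subsection{The counter measures regret against $M$}

For a sequence $x_{1:\infty}$, let $k_\infty=\lim_nk(x_{1:n})$ and $R=\sup_nM(x_{1:n})/S(x_{1:n})$.

\begin{prop}\label{prop:counter}
For every sequence, $k_\infty$ is the least $k\ge1$ with $R\le2^k$, and is infinite if there is none.
\end{prop}

\begin{proof}
If $R\le2^k$, no audit can raise the counter from $k$, since $M_n\le M$. If $R>2^k$, some prefix $y$ has $M(y)>2^kS(y)$. For all large $n$, this prefix is ready and $M_n(y)>2^kS(y)$. So the counter cannot stay at $k$ forever.
\end{proof}

\begin{prop}\label{prop:dominance}
For every $j$, we have $S\timesgeq\nu_j$ along every sequence.
\end{prop}

\begin{proof}
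If $k_\infty<\infty$, then $R<\infty$, and $S\ge M/R\timesgeq\nu_j$ along the sequence. Otherwise hypothesis $j$ is admitted at some time $s$, where $s=0$ for $j=1$. All later audits together multiply its weight by at least $1/2$. Hence for $n\ge s$,
\[
 S(x_{1:n})\ge W_j(x_{1:n})\ge\frac{S(x_{1:s})}{2j^2\,\nu_j(x_{1:s})}\;\nu_j(x_{1:n}).
\]
The finitely many $n<s$ only affect the constant, since $S$ is positive.
\end{proof}

\section{Loss bounds}
\label{sec:loss}

\begin{thm}[\emph{Universality of $S$}]\label{thm:universal}
If an evaluator for $\mu$ runs in polynomial time along $x_{1:\infty}$, then $\SE\timesgeq\mu$ along $x_{1:\infty}$. Consequently $\mu\ll\SE$ whenever $\mu$ is feasible, or estimable in polynomial time by a semimeasure. The first statement also holds for generators and $\SG$, so $\mu\ll\SG$ whenever $\mu$ is feasibly generated.
\end{thm}

\begin{proof}
With a large enough clock, the machine for $\mu$ is never stopped on a prefix of $x_{1:\infty}$. So $\mu$ agrees with some $\mu_j$ along the sequence, and $\mu_j\le2\nu_j\timesleq S$ by Proposition~\ref{prop:dominance}. The claims about absolute continuity follow from Section~\ref{sec:preliminaries}.
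\end{proof}

Let $\ell(b,y)\in[0,1]$ be the loss for predicting $y\in\B$ when the next bit is $b$. The predictor $\Lambda_\rho$ chooses a prediction $y^\rho_t$ that minimises $\sum_b\rho(b|x_{<t})\ell(b,y)$. Under the true measure $\mu$, its cumulative risk along a sequence and its expected loss are
\[
 \mathcal L_n^\rho=\sum_{t=1}^n\sum_b\mu(b|x_{<t})\,\ell(b,y_t^\rho),\qquad
 L_{n\mu}^{\Lambda_\rho}=\E_\mu\,\mathcal L_n^\rho .
\]

\begin{thm}[\emph{Bound on $S$ prediction loss}]\label{thm:loss}
Suppose $\mu\ll S$, as holds for the measures of Theorem~\ref{thm:universal}. Then $S$ merges with $\mu$, and for $\mu$-almost every sequence there is $C<\infty$ such that
\[
 \mathcal L_n^S-\mathcal L_n^\mu\le C+2\sqrt{C\mathcal L_n^\mu}\qquad\text{for all }n.
\]
Moreover, $L_{n\mu}^{\Lambda_S}-L_{n\mu}^{\Lambda_\mu}=o(n)$.
\end{thm}

\begin{proof}
Merging is the Blackwell--Dubins theorem. For the rest we use the Hellinger argument of \citet{vovk1987} and \citet{hutter2007}. At time $t$, put $p=\mu(\cdot|x_{<t})$, $q=S(\cdot|x_{<t})$ and $e_t=\sum_b(\sqrt{p_b}-\sqrt{q_b})^2$. Since $\sum_b\sqrt{p_bq_b}=1-e_t/2$, the process
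\[
 \sqrt{S(x_{1:n})/\mu(x_{1:n})}\;\exp\Bigl(\tfrac12\sum_{t\le n}e_t\Bigr)
\]
is a nonnegative $\mu$-supermartingale, and so is almost surely bounded. Its first factor is almost surely bounded away from zero. Hence $C=4\sum_te_t$ is almost surely finite.

Write $r_p(y)=(\sum_bp_b\ell(b,y))^{1/2}$. The Euclidean triangle inequality gives $|r_p(y)-r_q(y)|\le\sqrt{e_t}$. Therefore
\[
 r_p(y_t^S)\le r_q(y_t^S)+\sqrt{e_t}\le r_q(y_t^\mu)+\sqrt{e_t}\le r_p(y_t^\mu)+2\sqrt{e_t}.
\]
Taking Euclidean norms over $t\le n$ gives $\sqrt{\mathcal L_n^S}\le\sqrt{\mathcal L_n^\mu}+\sqrt C$, and squaring gives the bound. Finally, $(\mathcal L_n^S-\mathcal L_n^\mu)/n$ lies in $[0,1]$ and tends to zero almost surely, so its expectation tends to zero.
\end{proof}

In particular, $\Lambda_S$ makes finitely many errors on a deterministic polynomial-time sequence. Theorem~\ref{thm:loss} has a constant where the bound for $S_{Kt}$ has $\log n$, but in expectation it is weaker than that bound. Theorem~\ref{thm:rate} below shows that efficiency forces this.

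\section{Time complexity}
\label{sec:time}

\subsection{Upper bounds}
\label{sec:upper}

\begin{thm}[\emph{Solomonoff's prior in polynomial time}]\label{thm:upper}
For any sequence $x_{1:\infty}$, the following are equivalent:
\begin{enumerate}
\item[(a)] the sequence is $\mu$-random for some $\mu\in\M$;
\item[(b)] $S\timeseq M$ along the sequence;
\item[(c)] $k_\infty<\infty$.
\end{enumerate}
For $\M=\ME$, a single evaluator for $\SE$ runs in polynomial time along all such sequences. For $\M=\MG$, the same is true of a single generator for a measure $\hat S$ with $\SG/2\le\hat S\le2\SG$.
\end{thm}

\begin{proof}
We have $S\timesleq M$ because $S$ is computable, so (b) and (c) are equivalent by Proposition~\ref{prop:counter}. If (a) holds, then $M\timesleq\mu\timesleq S$ by Theorem~\ref{thm:universal}, which gives (b). We prove the remaining implication after constructing the machines.

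Given the admission times and the numbers $\nu_j(b|z)$ used in the updates, the weights can be computed in time polynomial in the total length of these data. Indeed, the weights are at most 1, and a common denominator is the product of the denominators of those numbers and the squares of the admitted indices.

It follows that, for every $x$ of length $n$, the counters on all prefixes of $x$ can be computed in time polynomial in $n$. Carry out the audits in order. Each needs $S(y)$ only for ready prefixes $y$. Since $k(z)\le|z|+1$, the numbers required for $S(y)$ are among those printed, in at most $n$ steps, by the machine that defines readiness.

The evaluator for $\SE$ computes the counters, runs the first $k(x)$ clocked evaluators on all prefixes of $x$, and forms $S(x1)/S(x)$. If $k_\infty<\infty$, only finitely many polynomial-time machines are ever run in this way, so the time is polynomial.

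The generator also computes the counters exactly. It then estimates $\mu_j(1|z)$ by sampling, for each $j\le k(x)$ and each prefix $z$ of $x$, to within $\delta$. This determines each $\nu_j(b|z)$ with relative error at most $2\delta/\eta_n$. For fixed admission times, $S(x)$ and $S(x1)$ are polynomials in these numbers, with nonnegative coefficients and degree at most $n+1$. So $S(1|x)$ is obtained with error $O((n+1)\delta/\eta_n)$ when this quantity is small. By Hoeffding's inequality, polynomially many samples therefore suffice to print a bit whose law $\hat S(\cdot|x)$ satisfies
\[
 |\hat S(b|x)-S(b|x)|\le\eta_n^2/2\le\eta_nS(b|x),
\]
allowing for rounding and for the chance of a bad estimate. As $\prod(1-\eta_n)=1/2$ and $\prod(1+\eta_n)<2$, we get $\SG/2\le\hat S\le2\SG$. Again the time is polynomial if $k_\infty<\infty$.

Finally, suppose (b) and (c) hold. With a large enough clock, the machine just described defines a member of $\M$ that is within a factor 2 of $S$ along the sequence. The sequence is random for this measure, so (a) holds.
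\end{proof}

\begin{cor}[\emph{A class that contains its own predictor}]\label{cor:self}
The measure $\SE$ is feasible. Every feasible $\mu$ satisfies $\mu\ll\SE$, and $\SE$ is computed in polynomial time along $\mu$-almost every sequence. The same holds for $\hat S$ and the feasibly generated measures.
\end{cor}

\begin{proof}
Condition (b) holds $S$-almost surely. Hence it holds almost surely under every $\mu\ll S$, including $\hat S$ when $S=\SG$. Apply Theorems~\ref{thm:universal} and~\ref{thm:upper}.
\end{proof}

The proof also covers the measures estimable by a semimeasure. The sequence that always takes the bit $\SE$ considers less likely does no harm: it is computable, but not in polynomial time.

\subsection{Lower bounds}
\label{sec:lower}

A short argument shows that no evaluator as universal as that for $\SE$ has a bounded exponent, even on fair coin flips.

\begin{prop}\label{prop:warmup}
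Suppose there is $c$ such that, along $\lambda$-almost every sequence, an evaluator for $\rho$ takes at most $n^c$ steps for all large $n$. Then $\rho$ fails to merge with some $\mu\in\ME$.
\end{prop}

\begin{proof}
If the evaluator halts on $x$ within $|x|^c$ steps, let $\mu(\cdot|x)$ force a bit of $\rho$-probability at most $1/2$. Otherwise let it flip a fair coin. We can sample from $\mu$ by overwriting bits of a sequence $u\sim\lambda$. Almost surely, every sequence that differs from $u$ in finitely many places satisfies the time bound. So having only finitely many forced bits would imply that all late bits are forced. Hence infinitely many bits are forced, and at each of them $\rho$ and $\mu$ differ by at least $1/2$.
\end{proof}

This costs the predictor very little, since it can respond to each surprise by computing slowly for a long time. To force large regret, a source must produce a long, nearly deterministic stretch that the predictor cannot tell from coin flips.

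For the rest of this subsection the loss is 0-1. A \emph{predictor} $P$ is any halting machine that reads the history and guesses the next bit, possibly using fresh coins. Let $T_n$ be its running time on the first $n$ bits of a sequence drawn from $\lambda$. Probabilities are over both the sequence and the coins, and $L^P_{n\mu}$ is the expected number of errors on the first $n$ bits under $\mu$.

\begin{thm}[\emph{No universal prediction in average polynomial time}]\label{thm:exponent}
Suppose there is $c$ such that almost surely $T_n\le n^c$ for all large $n$. Then there is $\mu\in\MG$ with the following property. Almost surely under $\mu$, there are infinitely many $n$ for which $P$ errs on at least $(1/2-o(1))n$ of the first $n$ bits, while $\Lambda_\mu$ errs on $O(\sqrt n)$ of them.
\end{thm}

By Markov's inequality and the Borel--Cantelli lemma, the hypothesis holds whenever $\E\,T_n^\varepsilon$ is polynomially bounded for some $\varepsilon>0$. This includes polynomial expected time and Levin's average polynomial time.

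\begin{thm}[\emph{No rate for efficient predictors}]\label{thm:rate}
Suppose that $T_n$ is polynomially bounded with positive probability. Then for every computable, nondecreasing, unbounded $\alpha:\N\to\{1,2,\dots\}$ there is $\mu\in\MG$ such that
\[
 L^P_{n\mu}-L^{\Lambda_\mu}_{n\mu}\ge\frac n{\alpha(n)}\qquad\text{for infinitely many }n.
\]
\end{thm}

If $\mathrm{prBPP}=\mathrm{prP}$, both theorems hold with $\mu\in\ME$, and we prove this at the same time. The assumption says that the acceptance probability of a circuit can be approximated to any inverse-polynomial error in deterministic polynomial time.

The proofs need two lemmas. We use a PSPACE-complete function $f:\B^*\to\B$ of \citet[Sec.~4]{tv2007}. Writing $f_m$ for its restriction to $\B^m$, it has two properties.
\begin{itemize}
\item \emph{Downward self-reducibility.} The function $f_m$ is computable in polynomial time with an oracle for $f$ on shorter inputs.
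\item \emph{Self-correctability.} For some constant $\beta$, a randomised polynomial-time algorithm computes $f_m$ on every input with bounded error, given any oracle that differs from $f_m$ on at most a fraction $(m+1)^{-\beta}$ of inputs.
\end{itemize}
The first lemma is the reconstruction procedure of \citet{iw2001}. That the seed may be revealed was observed by \citet{kinne2012}. We recall the argument to fix the parameters.

\begin{lem}\label{lem:reconstruct}
There is a constant $\sigma$ such that the following holds for all large $N$ and all $m\ge1$ with $(m+\log N)^\sigma\le N$. There is a map $g_{m,N}:\B^s\to\B^N$, with $s\le(m+\log N)^\sigma$, such that $g_{m,N}(z)$ begins with $z$ and is computable in time polynomial in $N$ with oracle $f_m$. Moreover, suppose that a randomised circuit $C$ accepts a uniform string with probability at least $1/10$ higher than it accepts $g_{m,N}(z)$ for uniform $z$. Then a randomised algorithm with oracle $f_m$ finds an oracle-free circuit for $f_m$, with failure probability at most $4^{-N}$, in time bounded by a fixed polynomial in $N+|C|$.
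\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:reconstruct}]
Let $\delta=(m+1)^{-\beta}$ and $\kappa=\lceil c_0\delta^{-1}\log N\rceil$, where $c_0$ is a large constant. Define $F(v_1,\dots,v_\kappa,r)=\bigoplus_ir_if_m(v_i)$, a function of $q=\kappa(m+1)$ bits. \citet{nw1994} construct in polynomial time $N$ subsets $I_i$ of $\{1,\dots,s\}$, with $s=O(q^2)$, each of size $q$ and with pairwise intersections of size at most $\log N$. Let $g_{m,N}(z)$ be the first $N$ bits of $z\,F(z_{I_1})F(z_{I_2})\cdots$.

The first $s$ bits are uniform under both laws. So the hybrid argument turns $C$ into a rule that predicts a randomly chosen bit $F(z_{I_i})$ from $z$ and the earlier bits, with advantage at least $1/(10N)$. Fix at random $i$, the rule's coins, and the bits of $z$ outside $I_i$. Each earlier output now depends on at most $\log N$ free bits, and we tabulate it using the oracle. With probability $\Omega(1/N)$, the resulting circuit agrees with $F$ on a fraction $1/2+\Omega(1/N)$ of inputs.

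With probability $N^{-O(1)}$, the decoder of \citet{gl1989} turns this into a circuit that computes $(f_m(v_1),\dots,f_m(v_\kappa))$ on a fraction $\varepsilon=N^{-O(1)}$ of inputs. The uniform direct product theorem \citep{ijkw2010} converts such a circuit, with probability $\Omega(\varepsilon)$ and in polynomial time, into one that computes $f_m$ on a fraction $1-\delta/2$ of inputs. It requires $\varepsilon>e^{-\delta\kappa/c_1}$ for an absolute constant $c_1$, which holds if $c_0$ is large.

Repeat all this polynomially often, and test the candidates against the oracle on random inputs to select one with error at most $\delta$. Apply the self-corrector, reduce its error on each input to $2^{-m}8^{-N}$ by majority vote, and fix its coins at random.
\end{proof}

Let $D$ be a randomised polynomial-time algorithm that accepts or rejects pairs of strings. Given an integer $a\ge3$ and a history $h$ of length $H$, put $N=H^a$, and call $H^2$ and $N$ the two \emph{horizons}.
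\begin{itemize}
\item The history $h$ is \emph{calm} if, for both horizons $n$, $D$ accepts $(h,y)$ with probability at least $0.95$ when $y\in\B^n$ is uniform.
\item A law on $\B^N$ is an \emph{attack at $h$ with horizon $n$} if, for $y$ drawn from it, $y_{1:n}$ takes at most $2^{\sqrt n}$ values and $D$ accepts $(h,y_{1:n})$ with probability at least $2/3$.
\end{itemize}

\begin{lem}\label{lem:attack}
For every such $D$ there are $a\ge3$ and a randomised algorithm $G$ such that the following holds for all large $H$. Let $h\in\B^H$, and let $w\in[0,1]$ be a multiple of $2^{-H}$. On input $(h,w,y)$ with $|y|<N$, $G$ prints a bit in time polynomial in $H$. The law on $\B^N$ with these next-bit probabilities is within total variation distance $1/N$ of
\begin{equation}\label{eq:ideal}
 (1-w)\lambda+w\rho_h .
\end{equation}
Here $\rho_h$ is a convex combination of at most $N$ laws, each either $\lambda$ or an attack at $h$. If $h$ is calm, all of them are attacks.
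\end{lem}

The idea is to try harder and harder generators at the long horizon. Each time $D$ breaks one, it teaches us how to compute the next. If it breaks them all, we have learned enough to beat it by exhaustive search at the short horizon.

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Let $y^*$ be the lexicographically first $y\in\B^{H^2}$ that maximises the probability that $D$ accepts $(h,y)$. The map $h\mapsto y^*$ is computable in polynomial space. So it is computable in polynomial time from values of $f$ on inputs of length at most $m^*=H^{a_0}$, for a constant $a_0$ depending only on $D$. Choose $a\ge3$ so that $(m^*+\log N)^\sigma\le\sqrt N$ and $m^*+2\le N$ for all large $H$.

\emph{Finding a law.} The following search returns a law $\rho$ on $\B^N$, as a circuit for $y\mapsto\rho(1|y)\in\{0,1/2,1\}$. Each estimate is made by sampling, to within $0.01$, with failure probability at most $4^{-N}$.
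\begin{enumerate}
\item Estimate the acceptance probability of $D(h,\cdot)$ on uniform strings at both horizons. If either estimate is below $0.9$, return $\lambda$.
\item For $m=1,\dots,m^*$, do the following. Evaluate $f_m$ by downward self-reduction to the circuits already found, with $f(\epsilon)$ built in. Estimate the probability that $D$ accepts $(h,g_{m,N}(z))$. If the estimate is at least $0.7$, return the law of $g_{m,N}(z)$. Otherwise apply Lemma~\ref{lem:reconstruct} to $D(h,\cdot)$ to find a circuit for $f_m$.
\item Use the circuits to compute $y^*$, and return the point mass on $y^*0^{N-H^2}$.
\end{enumerate}
The law in step 2 has the required form: its first $s$ bits are uniform, and the others are computed from them. The size of each learned circuit is bounded by a fixed polynomial in $N$, however the oracle was implemented. So costs do not compound as $m$ grows, and the search takes polynomial time.

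Suppose that no estimate or reconstruction fails, which has probability at least $1-2^{-N}$. If $h$ is calm, step 1 does not return. Whenever step 1 does not return, both uniform acceptance probabilities are at least $0.89$. A reconstruction is attempted only when the generator is accepted with probability at most $0.71$, so Lemma~\ref{lem:reconstruct} applies. A law returned in step 2 has at most $2^{\sqrt N}$ values and is accepted with probability at least $0.69$, so it is an attack with horizon $N$. In step 3, $y^*$ does at least as well as a uniform string, so we get an attack with horizon $H^2$. In every case the result is one of at most $m^*+2\le N$ laws determined by $h$, one of which is $\lambda$. Let $\rho_h$ be the mean result, conditional on no failure, and let $\bar\rho$ be the law \eqref{eq:ideal}.

\emph{Removing the hidden state.} Different runs of the search may return different laws, and $G$ cannot remember which one it used for earlier bits. Instead, on each call $G$ runs the search $N^7$ times and replaces each result by $\lambda$ independently with probability $1-w$. Let $\hat\rho$ be the average of these laws. Then $G$ prints 1 with probability $\hat\rho(1|y)$, rounded to $N$ binary digits and taken to be $1/2$ if $\hat\rho(y)=0$.

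Conditional on no failure, the runs are independent draws from at most $N$ laws, with probabilities $p_\theta$ say, and have mean $\bar\rho$. Hence
\[
 \E\|\hat\rho-\bar\rho\|_1\le\sum_\theta\sqrt{p_\theta/N^7}\le N^{-3}.
\]
For each $i<N$,
\begin{align*}
 \sum_{y\in\B^i}\bar\rho(y)\,|\bar\rho(1|y)-\hat\rho(1|y)|
 &\le\sum_{y\in\B^i}\bigl(|\bar\rho(y1)-\hat\rho(y1)|+|\bar\rho(y)-\hat\rho(y)|\bigr)\\
 &\le2\|\hat\rho-\bar\rho\|_1 .
\end{align*}
Couple the output of $G$ with a sample from $\bar\rho$, one bit at a time. The probability that they ever differ is at most $N\bigl(2N^{-3}+(N^7+1)2^{-N}\bigr)\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exponent} and~\ref{thm:rate}]
Choose an integer $c$ such that the event ``$T_n\le n^c$ for all large $n$'' has probability $\pi>0$. For Theorem~\ref{thm:exponent}, take $\pi=1$.

\emph{The source.} On input $(h,y)$ with $|y|=n$, let $D$ run $P$ on $hy_{<i}$ for $i=1,\dots,n$, each time for at most $(|h|+n)^c$ steps. It accepts if at least $n/2-n^{2/3}$ of these runs halt with a guess different from $y_i$. Take $a$ and $G$ from Lemma~\ref{lem:attack}.

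Choose a large $H_1$, and put $N_j=H_j^a$ and $H_{j+1}=H_j+N_j$. The measure $\mu$ begins with $H_1$ fair bits. After a history $h$ of length $H_j$, it produces block $j$, of length $N_j$, by calling $G(h,w_j,\cdot)$. The numbers $w_j$ are chosen below and are computable in time polynomial in $H_j$. Thus $\mu\in\MG$.

We will use only the fact that, given $h$, the law of block $j$ is within $2/N_j$ of \eqref{eq:ideal}. If $\mathrm{prBPP}=\mathrm{prP}$, a polynomial-time evaluator can approximate each next-bit probability in block $j$ to within $N_j^{-2}$. The resulting member of $\ME$ has the same property, so the proof covers it too.

\emph{Calm histories.} Let $\mathcal C$ be the set of sequences whose prefix of length $H_j$ is calm for all large $j$. We claim that $\lambda(\mathcal C)\ge\pi$. Let $q(x)$ be the probability that $P$ takes more than $|x|^c$ steps on $x$. For $u\sim\lambda$, put
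\[
 Z_j=\min\Bigl\{1,\sum_{n\ge H_j}q(u_{1:n})\Bigr\}.
\]
Given $u$, the calls of $P$ are independent. By the two Borel--Cantelli lemmas, $Z_j\to0$ with probability $\pi$. The $Z_j$ are nonincreasing, so martingale convergence gives $\limsup_j\E[Z_j\mid u_{1:H_j}]\le Z_i$ almost surely, for each $i$. Hence $\E[Z_j\mid u_{1:H_j}]\to0$ with probability at least $\pi$.

On uniform bits, the errors of $P$ are independent fair coin flips. So $D$ rejects a uniform continuation of $u_{1:H_j}$ of length $n$ with probability at most $\E[Z_j\mid u_{1:H_j}]+\exp(-2n^{1/3})$. This proves the claim.

\emph{A coupling.} We build $x\sim\mu$ and $u\sim\lambda$ together, with the same first $H_1$ bits. Given everything before block $j$, with $h=x_{1:H_j}$, draw a component $\theta_j$ of the mixture \eqref{eq:ideal}. Draw an \emph{ideal block} $y$ from $\theta_j$, using the $j$th block of $u$ if $\theta_j=\lambda$. Then draw the $j$th block of $x$ so that it differs from $y$ with conditional probability at most $2/N_j$. The coins of $P$ are independent of all this.

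If $\theta_j$ is an attack with horizon $n$, call it \emph{successful} if $D$ accepts $(h,y_{1:n})$ when run with the coins that $P$ uses in this block. Given the past and $\theta_j$, an attack succeeds with probability at least $2/3$.

Call block $j$ \emph{exceptional} if it differs from $y$, or if $\theta_j$ is an attack with horizon $n$ and
\[
 \mu(y_{1:n}|h)<2^{-\sqrt n}N_j^{-2}.
\]
For each horizon $n$, the attacks in the mixture produce at most $N_j2^{\sqrt n}$ strings $y_{1:n}$. Those that satisfy this inequality have total $\mu(\cdot|h)$-probability at most $1/N_j$. So block $j$ is exceptional with probability at most $4/N_j$, and almost surely only finitely many blocks are exceptional.

Suppose block $j$ is a successful attack with horizon $n$ and is not exceptional. Each error of $\Lambda_\mu$ occurs at a bit of conditional probability at most $1/2$. Also $H_j\le\sqrt n$ and $\log N_j=O(\log n)$. So on the first $H_j+n$ bits,
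\begin{equation}\label{eq:hit}
\begin{aligned}
 \text{errors of }P&\ge n/2-n^{2/3},\\
 \text{errors of }\Lambda_\mu&\le H_j+\sqrt n+2\log N_j=O(\sqrt n).
\end{aligned}
\end{equation}

\emph{Theorem~\ref{thm:exponent}.} Take $w_j=1$ for all $j$. As $\lambda(\mathcal C)=1$, almost surely every sequence that differs from $u$ in finitely many places lies in $\mathcal C$. Suppose there were only finitely many attacks and finitely many exceptional blocks. Then $x$ would be such a sequence, so all its late histories would be calm and all late $\theta_j$ would be attacks. This is a contradiction. So almost surely there are infinitely many attacks. By the conditional Borel--Cantelli lemma infinitely many succeed, and \eqref{eq:hit} proves the theorem.

\emph{Theorem~\ref{thm:rate}.} Put $j_0=0$. Let $j_i$ be the least $j>j_{i-1}$ such that $H_j\ge4^i$ and such that computing $\alpha(1),\alpha(2),\dots$ for $H_j$ steps reaches a value at least $4^i$. Then $\alpha(H_{j_i})\ge4^i$, and the $j_i$ up to $j$ can be listed in time polynomial in $H_j$. Put $w_{j_i}=2^{-i}$ for $i\ge i_0$, and $w_j=0$ for all other $j$. Choose $H_1$ and $i_0$ so large that $\sum_j(w_j+2/N_j)\le\pi/2$.

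Then $x=u$ with probability at least $1-\pi/2$, so $x\in\mathcal C$ with probability at least $\pi/2$. Hence for all large $j$, the history $x_{1:H_j}$ is calm with probability at least $\pi/4$. For large $i$, block $j=j_i$ is therefore a successful, non-exceptional attack with probability at least $\frac\pi6\,2^{-i}-4/N_j$. Since $N_j\ge4^i$, for one of the two horizons $n$ the event \eqref{eq:hit} has probability $\Omega(2^{-i})$.

Put $n'=H_j+n$. Let $\Delta$ be the number of errors of $P$ on the first $n'$ bits, minus that of $\Lambda_\mu$. Let $A$ be the sum of the conditional expectations of its increments, given the earlier bits and guesses. We have $A\ge0$ by the optimality of $\Lambda_\mu$. Also $\Delta-A$ is a sum of $n'$ martingale differences of variance at most 1, so $\E|\Delta-A|\le\sqrt{n'}\le4^{-i}n'$. Therefore
\begin{align*}
 L^P_{n'\mu}-L^{\Lambda_\mu}_{n'\mu}=\E A
 &\ge\E\max\{\Delta,0\}-\E|\Delta-A|\\
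 &\ge\bigl(\Omega(2^{-i})-4^{-i}\bigr)n'.
\end{align*}
For large $i$ this is at least $4^{-i}n'\ge n'/\alpha(n')$.
\end{proof}

\begin{cor}\label{cor:skt}
Let $\varepsilon>0$. If a predictor has expected regret $O(n^{1-\varepsilon})$ on each $\mu\in\MG$, then almost surely its running time on fair coin flips is not polynomially bounded. This applies to every implementation of $\Lambda_{S_{Kt}}$. If $\mathrm{prBPP}=\mathrm{prP}$, the regret bound need only hold on $\ME$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $\alpha(n)=\lceil\log(n+2)\rceil$. For $S_{Kt}$, let $\mu\in\MG$, and let a monotone machine call its generator repeatedly, reading coins from the input tape. This prints $x$ with probability $\mu(x)$, in polynomial time. So $S_{Kt}(x)\ge\mu(x)/(|x|+2)^{O(1)}$, and the unit loss bound \citep[Thm.~3.48]{hutter2005} gives regret $O(\sqrt{n\log n})$, as in \citet{filan2016}.
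\end{proof}

\subsection{Sources with hidden state}
\label{sec:hidden}

Call a measure \emph{samplable} if it is the law of the output of a machine that reads fair coins and always prints its first $n$ bits in time polynomial in $n$. Unlike a generator, such a machine can keep secrets. A polynomial-time function is \emph{infinitely-often one-way} if, for every polynomial $q$, every randomised polynomial-time algorithm inverts it on a uniform $m$-bit input with probability below $1/q(m)$ for infinitely many $m$.

\begin{thm}[\emph{Hidden state and one-way functions}]\label{thm:owf}
The following are equivalent:
\begin{enumerate}
\item[(a)] there is no infinitely-often one-way function;
\item[(b)] $\mu\ll\SG$ for every samplable $\mu$;
\item[(c)] some feasibly generated $\rho$ has $\mu\ll\rho$ for every samplable $\mu$.
\end{enumerate}
\end{thm}

Under these conditions, the loss bound of Theorem~\ref{thm:loss} and the almost sure polynomial running time extend to all samplable sources. The first implication rests on the extrapolation method of \citet{il1990}; see also \citet{hn2023}.

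\begin{proof}
Assume (a). Then preimages under any polynomial-time function can be sampled almost uniformly: for every polynomial $q$, a polynomial-time algorithm reproduces the joint law of input and output, from the output, to within $1/q$ at all large lengths \citep{il1989}. Apply this to the map from the coins that a sampler for $\mu$ may use for $n+1$ bits to its first $n$ bits. Running the sampler on the preimage gives a generator, of $\mu_j\in\MG$ say, with
\[
 \E_\mu|\mu(1|x_{1:n})-\mu_j(1|x_{1:n})|\le n^{-6}
\]
for large $n$. By Markov's inequality and Borel--Cantelli, the difference is almost surely at most $n^{-4}$ eventually. Then $\nu_j(b|x_{1:n})\ge(1-\eta_n)\mu(b|x_{1:n})$ for large $n$. So $\mu\timesleq\nu_j\timesleq\SG$ along almost every sequence, by Proposition~\ref{prop:dominance}. This is (b), which implies (c) with $\rho=\hat S$.

Assume (c), and let $\phi$ be a polynomial-time function, padded so that its output length depends only on its input length. Let $\mu$ be the law of $\phi(r_1)r_1\phi(r_2)r_2\cdots$, where the $r_m\in\B^m$ are independent and uniform. Let $E_d$ be the set of sequences along which the generator for $\rho$ obeys the clock $d(n+1)^d$, and let $\rho_d\in\MG$ be the clocked measure. Since $\mu\ll\rho$, we have $\mu(E_d)>0$ for some $d$.

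The total variation distance between $\rho(\cdot|x_{1:n})$ and $\rho_d(\cdot|x_{1:n})$ is at most $1-\rho(E_d|x_{1:n})$. By martingale convergence this tends to zero almost surely on $E_d$, under $\rho$ and hence under $\mu$. As $\rho$ merges with $\mu$, so does $\rho_d$ on $E_d$.

To invert $\phi(r_m)$, sample the first $m-1$ pairs, append $\phi(r_m)$, and generate $m$ more bits from $\rho_d$. Under $\mu$ these bits would certainly be a preimage. So the success probability is at least $\mu(E_d)-o(1)$, and $\phi$ is not infinitely-often one-way.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The upper and lower bounds have a common explanation. A source with a larger exponent than the predictor can look like noise while being almost deterministic. The predictor can discover this only later, when the suspect stretch is short compared with the history. The prior $S$ responds by enlarging its mixture permanently, and a fixed source almost surely makes it do so only finitely often. A predictor with a bounded exponent must eventually become fast again, and can then be deceived again. No efficient predictor can avoid the first deception, and a source can place that deception late enough to defeat any computable rate.

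Vovk's mixture and $S$ complement each other. If $\xi\in\ME$ dominates all measures below a chosen polynomial time bound, then $(\xi+\SE)/2$ is feasible. It keeps the expected loss bounds of $\xi$ below that time bound, and has the pathwise bounds of $\SE$ above it. Filan et al.\ asked for the complexity of a mixture over all polynomial-time measures, discounted by running time so as to keep their expected loss bound. If $\mathrm{prBPP}=\mathrm{prP}$, Corollary~\ref{cor:skt} shows that prediction with any such mixture takes superpolynomial time along almost every sequence of coin flips.

Recent complexity-theoretic forms of Solomonoff induction \citep{hn2025,goldberg2026} address a different question. They give finite-sample guarantees for sources with hidden state, under assumptions on the easiness of time-bounded Kolmogorov complexity, and are supplied with a time bound for the source. Our results concern the cost of not knowing that bound. They are asymptotic, and $S$ is not meant as a practical algorithm.

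We have not removed the derandomisation assumption from the lower bounds for $\ME$. For randomised predictors, doing so would separate EXP from BPP. To see this, let each $\nu_j$ predict $1/2$ until a time, later than $j$, after which it can be simulated in $2^n$ steps. The mixture of these measures with weights $2^{-j}$ dominates every member of $\ME$ and is computable in exponential time. If $\mathrm{EXP}=\mathrm{BPP}$, it yields a randomised polynomial-time predictor with regret $O(\sqrt n)$. Whether the assumption can be removed for deterministic predictors, beyond Proposition~\ref{prop:warmup}, remains open.

\end{document}
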